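# OPTIMAL GRADIENT METHODS FOR THE PROBLEM CLASSES OF HIGH-ORDER SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient methods for convex functions with a bounded $(p+1)$th derivative, when the curvature is measured only at the solution. For every $p\ge2$, we find the minimax rate of deterministic methods up to a factor depending only on $p$. In particular, if the Hessian vanishes at a minimizer, the optimal rate is $k^{-5/2}$ for functions with a bounded third derivative and $k^{-16/5}$ for functions with a bounded fourth derivative, where $k$ is the number of gradients. For a nonzero Hessian, the Lipschitz constant of the gradient is replaced by a weighted geometric mean of the local and the global curvature. The optimal scheme has two levels, and its complexity contains no logarithmic factors.

**Key words.** convex optimization, gradient methods, high-order smoothness, lower complexity bounds, optimal methods

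**AMS subject classification.** 90C25

## 1. Introduction

**Motivation.** In the bilevel framework of Nesterov [11, 12], the order of a method may be lower than the order of its problem class. For example, second-order methods minimize convex functions with a bounded fourth derivative at the rate $O(k^{-5})$, up to logarithms. It is natural to go one step further and remove the Hessians too.

Quadratic functions belong to all these classes, so the rate $k^{-2}$ may look final. However, the bound $M_4(f)$ on the fourth derivative and convexity give [11, Lemma 5.1]

$$\nabla^2f(x)\preceq 2\nabla^2f(x^*)+M_4(f)\|x-x^*\|^2I. \tag{1.1}$$

Thus the curvature has two sources, and quadratic functions account only for the first one. In [11], (1.1) is used for estimating quantities that stay under a logarithm. We ask *how much a gradient method must pay for each of the two terms in (1.1)*.

Fix an integer $p\ge2$ and numbers $L\ge0$, $M,R>0$. The class $\mathcal F_p(L,M,R)$ consists of the convex functions $f\in C^{p+1}(\mathbb R^d)$, with arbitrary $d$, that have a minimizer $x^*$ such that

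$$\|x^*\|\le R,\qquad M_{p+1}(f)\le M,\qquad f(x^*+h)-f^*\le L\|h\|^2+M\|h\|^{p+1}\quad\forall h. \tag{1.2}$$

For $p=2,3$, the last condition follows from $\|\nabla^2f(x^*)\|\le L$, by Taylor's formula and (1.1). Conversely, it implies $\|\nabla^2f(x^*)\|\le2L$. So in these cases we add no assumption to the classes of [11]; we only name the size of the Hessian at one point. For any $p$, the case $L=0$ means that the derivatives of orders $2,\dots,p$ vanish at $x^*$.

Let $\mathcal E_k$ be the smallest residual in function value that a deterministic method can guarantee on this class with $k$ calls of the oracle $(f,\nabla f)$. Put

$$\gamma=\frac2{3p-1},\qquad \nu=\frac{(p+1)(3p-1)}{4p-2},\qquad \hat L=L^{1-\gamma}(MR^{p-1})^\gamma .$$

Our result (Theorems 4.3 and 5.4) is that, up to factors depending only on $p$,

$$\boxed{\ \mathcal E_k\asymp\frac{(L+\hat L)R^2}{k^2}+\frac{MR^{p+1}}{k^\nu},\qquad k\ge1.\ } \tag{1.3}$$

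For $p=2$ we have $\nu=\frac52$ and $\hat L=L^{3/5}(MR)^{2/5}$. For $p=3$ we have $\nu=\frac{16}5$ and $\hat L=L^{3/4}(MR^2)^{1/4}$. Hence, for $L=0$, gradients alone give better guarantees than the rate $k^{-2}$ of the cubic Newton method [13] and the rate $k^{-3}$ of the basic third-order method [10].

To our knowledge, two estimates were available for these classes. For $p=2,3$, the fast gradient method [9] gives $O((L+MR^{p-1})R^2/k^2)$. The normalized subgradient method gives $O(LR^2/k+MR^{p+1}/k^{(p+1)/2})$; see [6, 9]. For $L=0$, the exponent $\nu$ exceeds both $2$ and $\frac{p+1}2$.

Faster gradient schemes were obtained in [14, 15]. They require the derivatives to be bounded *at every point* by powers of the gradient norm or of the residual. By (1.3), the rate $k^{-(p+1)}$ of [14] does not follow from flatness of the minimizer alone. The analysis of [5] uses the Lipschitz constant of the gradient in a neighborhood of the solution and pays the global constant for reaching it. The recent bounds of [16] concern methods that compute Hessians.

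We use several known ideas. The upper level combines contracted objectives [4] with cuts of the kind used in accelerated level methods [7]. Running a fast method until a test fails, and then exploiting the failure, comes from [1]. Transferring curvature along a segment by convexity and second differences appears, for $p=2$, in [16, Lemma 4.6]. That paper also uses chains divided into blocks. The new ingredients are a procedure that makes the detected sharp directions part of the objective, and a chain whose stiffness decreases toward the solution.

**Contents.** Section 2 presents the upper-level method, assuming that a certain auxiliary problem can be solved. Section 3 proves two inequalities for symmetric averages of a convex function. In section 4, we use them to solve the auxiliary problem and obtain the upper bound in (1.3). Section 5 proves the lower bound. Two standard facts are placed in the appendix.

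**Notation and generalities.** All norms are Euclidean. We set $M_i(f)=\sup_x\|D^if(x)\|$. The norm of a symmetric multilinear form is attained at coinciding arguments, so $M_i(f)$ can be estimated along lines. The letter $C$ and the symbol $O(\cdot)$ hide constants depending only on $p$. We write

$$\omega(t)=t^2+t^{p+1},\qquad F_u(z)=\tfrac12\,[F(z+u)+F(z-u)].$$

If $F$ is convex, then so is $F_u$, and $M_{p+1}(F_u)\le M_{p+1}(F)$. Moreover,

$$F_{su}(z)-F(z)=\frac12\int_{-s}^s(s-|t|)\,\langle\nabla^2F(z+tu)u,u\rangle\,dt,\qquad s\ge0. \tag{1.4}$$

In particular, $F_{su}(z)$ is nondecreasing in $s\ge0$.

## 2. Upper-level method

The data of the *auxiliary problem* are a point $v$, a number $D$, and a convex function $\varphi\in C^{p+1}(\mathbb R^d)$ such that

$$D\ge1,\qquad M_{p+1}(\varphi)\le D^{1-p}. \tag{2.1}$$

We call a point $z^*$ *flat* if $\varphi(z^*+h)\le\omega(\|h\|)$ for all $h$. Flat points need not exist. An *acceptable answer* to the auxiliary problem is one of the following:

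- a *descent point* $w$, satisfying $\varphi(w)\le1$;
- a *cut* $g$, satisfying $\langle g,v-z^*\rangle>D\|g\|$ for all flat points $z^*$.

In section 4, we find an acceptable answer in $O(D)$ calls of the oracle.

For $0<\epsilon\le\max\{LR^2,MR^{p+1}\}$, define

$$r=\min\Big\{\Big[\frac\epsilon L\Big]^{\frac12},\Big[\frac\epsilon M\Big]^{\frac1{p+1}}\Big\},\qquad J=\max\Big\{1,\Big[\frac{MR^{p-1}r^2}\epsilon\Big]^\gamma\Big\},\qquad D=\frac R{r\sqrt J},$$

where $\epsilon/0=+\infty$. The following scheme halves a known bound on the residual.

> **Contracted Method With Cuts** $\qquad(2.2)$
>
> **Initialization.** Given $x_0$ and $\epsilon$, set $v_0=0$ and $\theta=1/J$.
>
> **Iteration $k=0,\dots,\lceil3J\rceil-1$.**
>
> 1. Find an acceptable answer for $v_k$, $D$, and
> $$\varphi(z)=2+\frac{f((1-\theta)x_k+\theta rz)-f(x_k)}{\theta\epsilon}.$$
> 2. For a descent point $w$, set $x_{k+1}=(1-\theta)x_k+\theta rw$ and $v_{k+1}=v_k$.
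> 3. For a cut $g$, set $x_{k+1}=x_k$ and $v_{k+1}=v_k-Dg/\|g\|$ (with $v_{k+1}=v_k$ if $g=0$).

**Theorem 2.1.** *Let $f\in\mathcal F_p(L,M,R)$. All auxiliary problems in (2.2) satisfy (2.1), and*

$$JD\le N(\epsilon)\stackrel{\rm def}=\Big[\frac{LR^2}\epsilon\Big]^{\frac12}+\Big[\frac{\hat LR^2}\epsilon\Big]^{\frac12}+\Big[\frac{MR^{p+1}}\epsilon\Big]^{\frac1\nu}. \tag{2.3}$$

*If $f(x_0)-f^*\le4\epsilon$, then the last point of (2.2) has residual at most $2\epsilon$.*

*Proof.* We have $r\le R$ and $MR^{p-1}r^2/\epsilon\le(R/r)^{p-1}$. Since $\gamma(p-1)\le2$, this gives $D\ge1$. Further, $p+\frac{p-1}2=\frac1\gamma$, so

$$D^{p-1}M_{p+1}(\varphi)\le D^{p-1}\,\frac{\theta^pMr^{p+1}}\epsilon=J^{-1/\gamma}\,\frac{MR^{p-1}r^2}\epsilon\le1 .$$

Note that $JD=\frac Rr\sqrt J$. If $r^2=\epsilon/L$, this is the larger of the first two terms of $N(\epsilon)$. Otherwise it equals $(R/r)^{1+\gamma(p-1)/2}$, which is the third term.

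Step 2 decreases $f$ by at least $\epsilon/J$, and step 3 does not change it. Suppose that the final residual exceeds $2\epsilon$. Then there are fewer than $2J$ descent steps, and $f(x_k)\ge f^*+2\epsilon$ for all $k$. By convexity,

$$\varphi(z)\le2+\frac{f(rz)-f(x_k)}\epsilon\le\frac{f(rz)-f^*}\epsilon .$$

By (1.2) and the choice of $r$, the point $z^*=x^*/r$ is therefore flat at every iteration. Thus every cut is nonzero and gives

$$\|v_{k+1}-z^*\|^2=\|v_k-z^*\|^2-\frac{2D}{\|g\|}\langle g,v_k-z^*\rangle+D^2\le\|v_k-z^*\|^2-D^2 .$$

Since $\|v_0-z^*\|^2\le JD^2$, there are at most $J$ cuts. So the number of iterations is less than $3J$, a contradiction. $\square$

## 3. Symmetric averages of convex functions

First we show that a large second derivative is visible in the function values at a finite distance.

**Lemma 3.1.** *Let $F$ be convex with $M_{p+1}(F)\le1$. Then, for all $z,u$ and $|t|\le1$,*

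$$\langle\nabla^2F(z+tu)u,u\rangle\le C\,[F_{u/2}(z)-F(z)+\|u\|^{p+1}]. \tag{3.1}$$

*The same upper bound holds for $F_u(z)-F(z)$.*

*Proof.* Denote the left-hand side by $q(t)$. Then $q\ge0$ and $|q^{(p-1)}|\le\|u\|^{p+1}$. By (1.4), $\int_{-1/4}^{1/4}q\le8[F_{u/2}(z)-F(z)]$. Lemma 6.1 gives (3.1). The last claim follows from (1.4) with $s=1$. $\square$

The next inequality is of Harnack type. If $\varphi$ is nearly constant on a segment, then it cannot be flat at one end and sharp at the other.

**Lemma 3.2.** *Let (2.1) hold and $\|y-z\|\le2D$. Assume that*

$$\varphi(y)\le S,\qquad\varphi_u(z)\le S,\qquad\varphi\big(\tfrac12(y+z)\big)\ge0 .$$

*Then*

$$\varphi_u(y)\le C\,[S+\omega(\|u\|)]. \tag{3.2}$$

*Proof.* By convexity, $S\ge0$. Let $z_t=(1-t)z+ty$. For $t\in[0,\frac12]$, put $\lambda=\frac1{2(1-t)}\in[\frac12,1]$. Since $z_t\pm\frac12u=(1-t)(z\pm\lambda u)+ty$, we have

$$\varphi_{u/2}(z_t)\le(1-t)\varphi_{\lambda u}(z)+t\varphi(y)\le S .$$

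Since $z_{1/2}=\lambda z_t+(1-\lambda)y$, we also have $0\le\lambda\varphi(z_t)+(1-\lambda)S$. Hence $\varphi(z_t)\ge-S$.

Consider $q(t)=\varphi_u(z_t)-\varphi(z_t)\ge0$. By Lemma 3.1, $q(t)\le C[2S+\|u\|^{p+1}]$ on $[0,\frac12]$. Differentiating (1.4) along the segment, we get

$$|q^{(p-1)}(t)|\le\tfrac12M_{p+1}(\varphi)\|u\|^2(2D)^{p-1}\le2^{p-2}\|u\|^2,\qquad t\in[0,1].$$

By Lemma 6.1, $q(1)\le C[S+\omega(\|u\|)]$. Finally, $\varphi_u(y)=\varphi(y)+q(1)$. $\square$

We now fix $K=K(p)\ge2$ such that (3.1) and (3.2) hold with $C=K$, and put

$$c=\frac1{4\sqrt K},\qquad\Gamma=\max\{3^{p+1},2K\},\qquad\kappa=K(2\Gamma+1),\qquad\kappa'=\Big\lceil4K\Big(1+\frac\kappa8\Big)\Big\rceil .$$

## 4. Complexity of the auxiliary problem

Let $Q=\{z:\|z-v\|\le D\}$. We need a version of the fast gradient method, in the form of estimating functions [9], that makes short steps and tests its own Lipschitz constant.

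> **Fast Gradient Method With Test** $\qquad(4.1)$
>
> **Initialization.** Given a convex function $F$, a point $z_0\in Q$, and $H,A>0$, set $w_0=v$, $A_i=A+i$, and $\psi_0(w)=AF(z_0)+\frac H{2A}\|w-v\|^2$.
>
> **Iteration $i=0,\dots,n-1$.**
>
> 1. Set $y_i=\frac{A_iz_i+w_i}{A_{i+1}}$ and $\ell_i(w)=F(y_i)+\langle\nabla F(y_i),w-y_i\rangle$.
> 2. Set $\psi_{i+1}=\psi_i+\ell_i$, $\ w_{i+1}=\arg\min_Q\psi_{i+1}$, and $T_i=\frac{A_iz_i+w_{i+1}}{A_{i+1}}$.
> 3. If $F(T_i)>\ell_i(T_i)+\frac H2\|T_i-y_i\|^2$, stop with *failure*. Otherwise let $z_{i+1}$ be the point of $\{z_i,T_i\}$ with the smaller value of $F$.

All these points lie in $Q$, and

$$F(z_i)\le F(z_0),\qquad\|y_i-z_i\|\le\frac{2D}A,\qquad\|T_i-y_i\|\le\frac{2D}A. \tag{4.2}$$

**Lemma 4.1.** *Suppose that (4.1) does not fail and $F(z_n)\ge0$. Then the affine function $\ell=\frac1n\sum_{i<n}\ell_i$ satisfies $\ell\le F$ everywhere, and*

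$$\ell(w)\ge F(z_n)-\frac1n\Big[AF(z_0)+\frac{HD^2}{2A}\Big],\qquad w\in Q.$$

*Proof.* We claim that $A_iF(z_i)\le\psi_i(w_i)$. This is true for $i=0$. If it holds for $i$, then strong convexity of $\psi_i$ and the inequality $F(z_i)\ge\ell_i(z_i)$ give

$$\begin{aligned}\psi_{i+1}(w_{i+1})&\ge A_i\ell_i(z_i)+\ell_i(w_{i+1})+\tfrac H{2A}\|w_{i+1}-w_i\|^2\\&\ge A_{i+1}\big[\ell_i(T_i)+\tfrac H2\|T_i-y_i\|^2\big]\ \ge\ A_{i+1}F(z_{i+1}).\end{aligned}$$

Thus $nF(z_n)\le\psi_n(w)=\psi_0(w)+n\ell(w)$ on $Q$. $\square$

We apply (4.1) to the averages $\varphi_u$. After a failure, we choose a new $u$ for which $\varphi_u$ is much larger at the current point but still small at the flat points. By Lemma 3.2, this increase cannot be undone inside $Q$ without producing a descent point.

> **Auxiliary Procedure** $\qquad(4.3)$
>
> **Interruption rule.** As soon as the oracle of $\varphi$ is called at a point $w$ with $\varphi(w)\le1$, return the descent point $w$. This includes the calls made for computing $\varphi_u$ and $\nabla\varphi_u$.
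>
> **Stage $(z,u)$.** The first stage is $(v,0)$.
>
> 1. Compute $\Lambda=\varphi_u(z)$ and $\rho=c\Lambda^{1/(p+1)}$. If $\rho\ge2D$, return the cut $\nabla\varphi_u(z)$.
> 2. Run (4.1) with $F=\varphi_u$, $\ z_0=z$, $\ H=\kappa\Lambda/\rho^2$, $\ A=\lceil2D/\rho\rceil$, and $n=\kappa'A$.
> 3. If it fails at iteration $i$, set $h=\rho\frac{T_i-y_i}{\|T_i-y_i\|}$. Among the four points $y_i\pm h\pm u$, find the point $\hat z$ with the largest value of $\varphi$. Go to stage $(z_i,\hat z-z_i)$.
> 4. Otherwise, if $\varphi_u(z_n)\ge\frac\Lambda{2K}$, return the cut $\nabla\ell$.
> 5. Otherwise, compute $\varphi(\frac12(z+z_n))$ and go to stage $(z_n,u)$.

**Theorem 4.2.** *Under (2.1), procedure (4.3) returns an acceptable answer after $O(D)$ calls of the oracle $(\varphi,\nabla\varphi)$.*

*Proof.* Until the procedure is interrupted, all computed values of $\varphi$ exceed $1$. Hence $\Lambda>1$, and

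$$\rho^{p+1}\le\Lambda,\qquad\omega(\rho)\le2c^2\Lambda=\frac\Lambda{8K},\qquad\omega(2\rho)\le8c^2\Lambda<\Lambda. \tag{4.4}$$

We show that every stage satisfies

$$\|u\|\le\rho,\qquad\text{and}\qquad\varphi(z)\le\Lambda/\Gamma\ \text{ if }u\ne0. \tag{4.5}$$

This is trivial when $u=0$. Assume (4.5) and consider the two possible transitions.

1\. *Step 3.* Failure implies $T_i\neq y_i$ and $\langle\nabla^2F(\xi)h,h\rangle>H\rho^2=\kappa\Lambda$ for some $\xi\in[y_i,T_i]$. By (4.2), $\xi=y_i+th$ with $t\in[0,1]$. Since $F(y_i)>0$, Lemma 3.1 and (4.4) give

$$\kappa\Lambda<K\,[F_h(y_i)+\Lambda].$$

The value $F_h(y_i)$ is the mean of $\varphi$ over the four points of step 3, so $\varphi(\hat z)>2\Gamma\Lambda$. Unless it is interrupted, the next stage has

$$\Lambda_+=\tfrac12[\varphi(\hat z)+\varphi(2z_i-\hat z)]>\Gamma\Lambda .$$

By (4.2), $\varphi(z_i)\le F(z_i)\le\Lambda<\Lambda_+/\Gamma$. In particular, $u_+=\hat z-z_i\ne0$. Also $\|u_+\|\le3\rho\le\rho_+$. Thus (4.5) is preserved.

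2\. *Step 5.* If $u=0$, then $\Lambda$ decreases by a factor of at least $2K$. If $u\ne0$, the procedure is interrupted. Indeed, otherwise Lemma 3.2 applies to the points $z$ and $z_n$ with $S=\frac\Lambda{2K}$, and yields the contradiction

$$\Lambda=\varphi_u(z)\le K\Big[\frac\Lambda{2K}+\frac\Lambda{8K}\Big]<\Lambda .$$

3\. *Number of calls.* We have shown that the values $\Lambda>1$ first decrease geometrically, while $u=0$, and afterwards increase geometrically until the procedure stops. By step 1, the number of stages is finite. Step 1 costs two calls. A stage that reaches step 2 has $A\le4D/\rho$ and costs $O(D\Lambda^{-1/(p+1)})$ calls. Summing two geometric progressions gives $O(D)$.

4\. *Validity of the cuts.* Let $z^*$ be flat. If $g$ is returned at step 1, then $\varphi_u(z^*+h)\le\omega(2\rho)<\varphi_u(z)$ for all $\|h\|\le2D$. By convexity, $\langle g,z-z^*\rangle>2D\|g\|$. Since $\|z-v\|\le D$, the vector $g$ is a cut.

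Let $g$ be returned at step 4. We have $\frac{HD^2}{2A}\le\frac\kappa8A\Lambda$. By Lemma 4.1,

$$\ell(v)-D\|g\|=\min_Q\ell\ge\frac\Lambda{2K}-\frac{(1+\kappa/8)\Lambda}{\kappa'}\ge\frac\Lambda{4K}.$$

On the other hand, $\ell(z^*)\le\varphi_u(z^*)\le\omega(\rho)\le\frac\Lambda{8K}$. Hence $\langle g,v-z^*\rangle=\ell(v)-\ell(z^*)>D\|g\|$. $\square$

We can now combine the two levels.

**Theorem 4.3.** *For $f\in\mathcal F_p(L,M,R)$ and $\epsilon>0$, a point with residual at most $\epsilon$ can be computed in $O(N(\epsilon))$ calls of the oracle $(f,\nabla f)$. Consequently, the upper bound in (1.3) holds.*

*Proof.* By (1.2), the residual at the origin is at most $\Delta=LR^2+MR^{p+1}$. If $\epsilon\ge\Delta$, no calls are needed. Otherwise, start at the origin and run (2.2) with $\epsilon_s=2^{-s-2}\Delta$ for $s=0,1,\dots$, each time from the last point of the previous run. Stop after the first run with $2\epsilon_s\le\epsilon$.

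By Theorems 2.1 and 4.2, run $s$ costs $O(JD)=O(N(\epsilon_s))$ calls and ends with residual at most $2\epsilon_s$. Each term of $N(\epsilon_s)$ grows geometrically, and the last $\epsilon_s$ exceeds $\epsilon/4$. So the total cost is $O(N(\epsilon))$. It is at most $k$ if $\epsilon$ is a sufficiently large multiple of the right-hand side of (1.3). $\square$

The method stores $O(1)$ vectors and performs $O(d)$ arithmetic operations per call.

*Remark 1.* The constant $L$, which refers to the unknown point $x^*$, need not be known. Let $\epsilon\le MR^{p+1}$, and run the method with the guesses $L_i=2^iM^{2/(p+1)}\epsilon^{(p-1)/(p+1)}$, $i\ge0$. The bound on the cost of a run does not depend on the validity of the guess. For $L_0$, the second term in (2.3) equals the third one and dominates the first. The first two terms grow geometrically in $i$. Hence the best point found has residual at most $\epsilon$ after $O(N(\epsilon))$ calls.

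The result is also useful for nondegenerate problems.

**Corollary 4.4.** *Let $f\in\mathcal F_p(L,M,R)$ be $\sigma$-strongly convex, and let $\epsilon\le\sigma R^2/2$. Then residual $\epsilon$ can be reached with the following number of calls:*

$$O\left(\sqrt{\frac L\sigma}\,\ln\frac{\sigma R^2}\epsilon+\sqrt{\frac{\hat L}\sigma}+\Big[\frac{MR^{p-1}}\sigma\Big]^{1/\nu}\right).$$

*Proof.* Apply Theorem 4.3 with radius $R_t=2^{-t}R$ and accuracy $\sigma R_t^2/8$ for $t=0,1,\dots$, moving the origin to the current point each time. By strong convexity, run $t$ ends within distance $R_{t+1}$ of $x^*$. The first term of (2.3) is the same in all runs, and the other two decrease geometrically. $\square$

## 5. Lower complexity bound

We call $F$ a *chain* if the condition $x^{(i)}=0$ for all $i\ge l$ implies $\partial_iF(x)=0$ for all $i>l$ (cf. [2]). We construct a chain with $J$ blocks of $m$ links. Its stiffness is of order $1$ at the origin and of order $1/J$ at the solution.

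Fix four functions in $C^\infty(\mathbb R)$:

- a nondecreasing $a$, with $a(s)=1$ for $s\le-3$ and $a(s)=s+3$ for $s\ge-1$;
- a convex $b$, with $b(s)=0$ for $s\le1$ and $b(s)=s-\frac32$ for $s\ge2$;
- a convex $\zeta$, with $\zeta(s)=0$ for $s\ge0$ and $\zeta''(s)=1$ for $s\le-1$;
- a cutoff $\chi$ with values in $[0,1]$, with $\chi(s)=1$ for $s\le2$ and $\chi(s)=0$ for $s\ge3$.

Define $V(t)=\int_0^t\frac{2\tau}{a(\tau)}d\tau$. Then $V''=2(a-ta')/a^2>0$, all derivatives of $V$ of order at least two are bounded, and

$$\frac{t^2}{3+|t|}\le V(t)\le t^2,\qquad|V'(t)|\le2|t|. \tag{5.1}$$

In this section, $J\ge1$ and $m\ge\max\{J,2\}$ are integers. For $x\in\mathbb R^{Jm}$, put $s_0=J$ and $s_j=x^{(jm)}$ for $1\le j\le J$. Let $\xi_{jm}=s_j/\sqrt m$ for $0\le j\le J$, and let $\xi_i=x^{(i)}$ for the other indices. For $1\le j\le J$, define

$$u_j=(\xi_{i-1}-\xi_i)_{i=(j-1)m+1}^{jm}\in\mathbb R^m,\qquad t_j=s_{j-1}-s_j .$$

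Let $e=m^{-1/2}(1,\dots,1)$, and let $P$ be the orthogonal projector onto $e^\perp$. Then $\langle e,u_j\rangle=t_j/m$, so

$$\|u_j\|^2=\|Pu_j\|^2+t_j^2/m^2. \tag{5.2}$$

Our function is $\Phi=\sum_{j=1}^J\Psi_j$, where

$$G_j=\frac{\|Pu_j\|^2}{a(s_{j-1})}+\frac{V(t_j)}{m^2},\qquad\Psi_j=\chi^2(\|u_j\|^2)\,G_j+B\big[b(\|u_j\|^2)+\zeta(s_{j-1})\big],$$

and $B\ge1$ is a sufficiently large absolute constant. All $\Psi_j$ are nonnegative. They vanish at the point $x^*$ defined by $\xi_i\equiv J/\sqrt m$, and $\|x^*\|^2\le2J^3$.

Below, dots and superscripts $(i)$ on functions denote derivatives along a line with unit direction. Put $\eta_j=\|\dot u_j\|+|\dot s_{j-1}|+|\dot t_j|$. Then $\sum_j\eta_j^2\le C$, and therefore

$$\sum_j\eta_j^i\le C,\qquad2\le i\le p+1. \tag{5.3}$$

**Lemma 5.1.** *The function $\Phi$ is a convex chain. It satisfies $M_i(\Phi)\le C$ for $2\le i\le p+1$, and*

$$\Phi(x^*+h)\le\frac8J\|h\|^2+C\|h\|^{p+1}. \tag{5.4}$$

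*Proof.* 1. *Convexity.* Fix $j$, write $s=s_{j-1}$, and omit the other indices. Only the region $\|u\|^2\le3$ needs attention. There $0\le G\le3$, by (5.1) and (5.2). With $w=P\dot u-\frac{a'\dot s}aPu$, direct differentiation gives

$$\dot G=\frac{\langle Pu,P\dot u+w\rangle}a+\frac{V'\dot t}{m^2},\qquad\ddot G=\frac{2\|w\|^2}a-\frac{a''\|Pu\|^2\dot s^2}{a^2}+\frac{V''\dot t^2}{m^2}.$$

Put $q=\|w\|/\sqrt a$. We have $a\ge1$, $|a''|\le C\zeta''$, $|t|\le m\|u\|$, and $|\dot t|\le m\|\dot u\|$. Hence

$$|\dot G|\le C(\|\dot u\|+q),\qquad\ddot G\ge2q^2-C\zeta''\dot s^2 .$$

For $\|u\|^2<2$, this gives $\ddot\Psi\ge0$ if $B$ is large. For $2\le\|u\|^2\le3$, the function $\chi=\chi(\|u\|^2)$ satisfies $|\dot\chi|\le C\|\dot u\|$ and $|\ddot\chi|\le C\|\dot u\|^2$. So the second derivative of $\chi^2G$ is

$$\begin{aligned}\chi^2\ddot G+4\chi\dot\chi\dot G+2(\dot\chi^2+\chi\ddot\chi)G&\ge2\chi^2q^2-C\chi q\|\dot u\|-C\|\dot u\|^2-C\zeta''\dot s^2\\&\ge-C\big(\|\dot u\|^2+\zeta''\dot s^2\big).\end{aligned}$$

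The remaining terms of $\Psi$ contribute $B(2\|\dot u\|^2+\zeta''\dot s^2)$ in this region. Thus $\ddot\Psi\ge0$ for large $B$.

2\. *Derivatives.* Let $2\le i\le p+1$. On the set $\|u_j\|^2\le3$, the derivatives of order $l\le p+1$ of $G_j$ and of $\chi^2(\|u_j\|^2)$ are bounded by $C\eta_j^l$. The function $b(\|u\|^2)$ is quadratic for $\|u\|^2\ge2$, and $\zeta^{(i)}$ is bounded. Hence $|\Psi_j^{(i)}|\le C\eta_j^i$ everywhere, and (5.3) gives $M_i(\Phi)\le C$.

3\. *Growth.* Let $\|h\|\le\frac12$. At $x^*+h$, both $\sum_j\|u_j\|^2$ and $\sum_jt_j^2$ are at most $4\|h\|^2\le1$, and $s_j\ge J-\frac12$. Hence $\Phi=\sum_jG_j\le(\frac4J+\frac4{m^2})\|h\|^2$. For $\|h\|\ge\frac12$, (5.4) follows from $M_2(\Phi)\le C$.

4\. *Chain property.* Let the coordinates of $x$ vanish starting from the $l$th, and let $i>l$. Then $\xi_i$ and its neighbors are zero, so $\partial_i\|u_j\|^2=0$ for all $j$. By (5.2),

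$$G_j=\frac{\|u_j\|^2}{a(s_{j-1})}+\frac1{m^2}\Big[V(t_j)-\frac{t_j^2}{a(s_{j-1})}\Big].$$

This settles the case when $m$ does not divide $i$. If $i=jm$, then $s_j=0$ and $t_j=s_{j-1}$. The derivative of the bracket in $s_j$ equals $-V'(t_j)+2t_j/a(t_j)=0$, so $\partial_i\Psi_j(x)=0$. The only other term containing $s_j$ is $\Psi_{j+1}$, if $j<J$. It attains its minimum $0$ at $x$, so its gradient vanishes. $\square$

Put $\alpha=\frac J{32m^2}$.

**Lemma 5.2.** *If $\Phi(x)\le2\alpha$, then $|s_j-J|<J/2$ for all $j$, and $\sum_j\|u_j\|^2\le\frac{5J^2}{16m^2}$.*

*Proof.* Since $2\alpha<Bb(2)$, we have $\|u_j\|^2<2$ for all $j$, and so $\Phi\ge\sum_jG_j$. Apply Jensen's inequality to the numbers $t_1,\dots,t_j$, completed by $J-j$ zeros:

$$\Phi(x)\ge\frac J{m^2}V\Big(\frac{J-s_j}J\Big).$$

If $|s_j-J|\ge J/2$, then by (5.1) the right-hand side is at least $\frac J{14m^2}>2\alpha$. This proves the first claim. It implies $a(s_j)\le5J$ and $|t_j|\le J$. By (5.1) and (5.2), $G_j\ge\|u_j\|^2/(5J)$, which gives the second claim. $\square$

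For small $L$, we also need to remove the curvature that remains at $x^*$.

**Lemma 5.3.** *The function $\hat\Phi=\alpha\,b(\Phi/\alpha)$ is a nonnegative convex chain that vanishes near $x^*$. It satisfies $M_{p+1}(\hat\Phi)\le C(1+m^{p-1}/J^p)$.*

*Proof.* Since $b$ is convex and nondecreasing, only the last claim needs a proof. Where $\Phi>2\alpha$, the functions $\hat\Phi$ and $\Phi$ differ by a constant.

Let $\Phi(x)\le2\alpha$. By Lemma 5.2, near $x$ we have $\|u_j\|<1$, $\ \Phi=\sum_jG_j$, and $a(s_j)=s_j+3\ge J/2$. Since $m\ge J$, it follows that

$$|\dot G_j|\le\frac CJ\|u_j\|\eta_j,\qquad|G_j^{(i)}|\le\frac CJ\eta_j^i,\quad2\le i\le p+1 .$$

Put $\delta=J/m\le1$, so that $\alpha=\delta^2/(32J)$. By Lemma 5.2 and (5.3), at $x$ we get $|\dot\Phi|\le C\delta/J$ and $|\Phi^{(i)}|\le C/J$ for $2\le i\le p+1$. Thus $|(\Phi/\alpha)^{(i)}|\le C\delta^{-i}$ for $1\le i\le p+1$. The chain rule gives $|\hat\Phi^{(p+1)}|\le C\alpha\delta^{-p-1}\le Cm^{p-1}/J^p$. $\square$

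**Theorem 5.4.** *For every $k\ge1$ and every deterministic method making $k$ calls of the oracle $(f,\nabla f)$, there is a function $f\in\mathcal F_p(L,M,R)$ of at most $7k+1$ variables for which the output $\bar x$ satisfies*

$$f(\bar x)-f^*\ge\frac1C\Big[\frac{(L+\hat L)R^2}{k^2}+\frac{MR^{p+1}}{k^\nu}\Big].$$

*Proof.* If $L>MR^{p-1}$, the bracket is at most $3LR^2/k^2$. In this case, apply Lemma 6.2 to the classical chain $(1-x^{(1)})^2+\sum_{i=1}^k(x^{(i)}-x^{(i+1)})^2$. Its minimizer has squared norm $k+1$, its Hessian has norm at most $8$, and its value is at least $\frac1{k+1}$ when $x^{(k+1)}=0$. After scaling, the residual is at least $\frac{LR^2}{4(k+1)^2}$.

Let $L\le MR^{p-1}$, so that $L\le\hat L$. Define

$$J_1=\Big[\frac{MR^{p-1}}L\Big]^\gamma\in[1,+\infty],\qquad J_2=k^{\frac{p-1}{2p-1}},\qquad J=\lceil\min\{J_1,J_2\}\rceil,\qquad m=\Big\lceil\frac{4k}J\Big\rceil .$$

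Then $J\le2\sqrt k\le m$ and $k<Jm\le6k$.

If $J_1\le J_2$, take $F=\Phi$ and $\lambda=8/J$. Otherwise take $F=\hat\Phi$ and $\lambda=0$; in this case $m^{p-1}/J^p\le(6k)^{p-1}/J^{2p-1}\le6^{p-1}$. By Lemmas 5.1 and 5.3 and Taylor's formula, there is $C_0=C_0(p)\ge8$ such that

$$M_{p+1}(F)\le C_0,\qquad F(x^*+h)\le\lambda\|h\|^2+C_0\|h\|^{p+1}.$$

For a matrix $U$ with $Jm$ orthonormal columns, set

$$f(x)=\frac{M\tau^{p+1}}{C_0}\,F\Big(\frac{U^Tx}\tau\Big),\qquad\tau=\frac R{\sqrt{2J^3}} .$$

This function satisfies (1.2) with the minimizer $\tau Ux^*$. Indeed, if $\lambda\ne0$, then $J\ge J_1$, and the quadratic coefficient is at most $M\tau^{p-1}/J\le MR^{p-1}J^{-1/\gamma}\le L$.

By Lemma 6.2, we can choose $U$ so that $s_J=0$ at the point $U^T\bar x/\tau$. By Lemma 5.2, $\Phi>2\alpha$ at this point, so $F\ge\alpha/2$ in both cases. Therefore

$$f(\bar x)-f^*\ge\frac{M\tau^{p+1}}{C_0}\cdot\frac{J^3}{64(Jm)^2}\ge\frac{MR^{p+1}}{Ck^2}\max\big\{J_1^{-\frac32(p-1)},J_2^{-\frac32(p-1)}\big\}.$$

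It remains to note that $MR^{p-1}J_1^{-3(p-1)/2}=\hat L$ and $k^2J_2^{3(p-1)/2}=k^\nu$. $\square$

*Remark 2.* For $L=0$, the worst function vanishes in a neighborhood of $x^*$. So the exponent $\nu$ cannot be improved by further assumptions on the derivatives at the solution. Theorem 5.4 makes no claim about randomized methods.

## 6. Appendix

**Lemma 6.1.** *Let $I'\subset I$ be segments with $0<|I|\le2$ and $|I'|\ge|I|/4$. If $q\in C^{p-1}(I)$ and $|q^{(p-1)}|\le\beta$, then*

$$\max_I|q|\le C\Big[\frac1{|I'|}\int_{I'}|q|+\beta\Big].$$

*Proof.* On $I$, the function $q$ differs from a Taylor polynomial $\pi$ of degree at most $p-2$ by at most $2^{p-1}\beta$. An affine change of variable maps $I'$ onto $[0,1]$ and $I$ into $[-3,4]$. The norms $\max_{[-3,4]}|\pi|$ and $\int_0^1|\pi|$ are equivalent on the space of such polynomials. $\square$

The second statement is the usual resisting oracle [2, 3, 8].

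**Lemma 6.2.** *Let $F$ be a chain on $\mathbb R^n$, and let $k<n$. For any deterministic first-order method making $k$ calls in $\mathbb R^{n+k+1}$, there is a matrix $U$ with $n$ orthonormal columns such that the output $\bar x$ for the function $F(U^Tx)$ satisfies $(U^T\bar x)^{(n)}=0$.*

*Proof.* Let $q_1,\dots,q_k$ be the queries, and let $q_{k+1}=\bar x$. Once $q_i$ is known, choose the $i$th column as a unit vector orthogonal to $q_1,\dots,q_i$ and to the previous columns. Choose the columns after the $(k+1)$th orthogonal to all the points $q_i$. The coordinates $i,\dots,n$ of $U^Tq_i$ are then zero. By the chain property, the answer at $q_i$ depends only on the first $i$ columns, so the construction is consistent. Finally, $n\ge k+1$. $\square$
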